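\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\T}{\mathsf T}\newcommand{\ind}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cK}{\mathcal K}\newcommand{\cE}{\mathcal E}\newcommand{\pto}{\xrightarrow{P}}

\title{A Sharp Threshold for Positive Definiteness of the\\ Unbiased Covariance Estimator of L-Comoments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
L-comoments describe the dependence between two variables by a sequence of coefficients. The sampling covariance matrix of their sample versions has an exactly unbiased estimator, which can be indefinite. We ask how many L-comoments can be included before this happens. For the L-comoments of $X$ with respect to $Y$ computed from $n$ pairs, we prove that the answer is $\{c_*+o_P(1)\}n^{2/5}$, where $2.10<c_*<2.12$. The constant is the same throughout a nonparametric class that includes the nonsingular bivariate normal laws and independent continuous variables with finite fourth moments. We find the limits of the negative eigenvalues and show that no other distribution-free unbiased estimator avoids them. We also find the limit of the normalized Wald statistic, which has a pole at the threshold.
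\end{abstract}

\section{Introduction}\label{sec:intro}
A distribution with a finite mean has L-moments of every order \citep{Hosking1990}, and the same is true of the L-comoments of \citet{SerflingXiao2007}. The number of orders to use is therefore a choice. \citet{Alvarez2025}, for example, let the number of univariate L-moments grow with the sample size in order to obtain efficient parameter estimates. Tests and estimators that combine several orders usually weight them by the inverse of an estimated sampling covariance matrix, and that matrix should be positive definite (PD).

\citet{Elamir2004} constructed a distribution-free unbiased estimator of this matrix for univariate L-moments. \citet{Seenoi2026} developed its counterpart for L-comoments, together with a projection estimator that is biased but always positive semidefinite (PSD). In their simulations with a fixed set of eight statistics, about $99\%$ of the unbiased estimates were indefinite at $n=20$, and $18$--$32\%$ at $n=50$. This suggests a question that does not appear to have been asked: \emph{with $n$ observations, how many orders can be used before the unbiased estimate ceases to be PD?}

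General results on U-statistics do not answer it. Unbiased variance estimates are known to take negative values \citep{Schucany1989,Wang2014}. \citet{Xu2024} proved their ratio consistency, under conditions on the kernel, for a single U-statistic of order $o(n^{1/2})$. \citet{Song2019} bounded entrywise errors of covariance estimates for many U-statistics of growing order. We find that definiteness is lost well inside the range $o(n^{1/2})$. It also persists after operator-norm consistency has failed, so a bound on the norm of the estimation error cannot locate the transition.

We obtain three results for the L-comoments of orders up to $p$ in one direction.
\begin{description}[leftmargin=0pt,font=\normalfont\itshape,itemsep=0pt]
\item[First,] the largest $p$ for which the unbiased estimate is PD is asymptotic to $c_*n^{2/5}$. Under condition (A) below, $c_*$ depends on neither the margins nor the dependence structure.
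\item[Second,] beyond the threshold, the standardized negative eigenvalues converge to explicit constants. No distribution-free unbiased estimator has a smaller expected negative part of its least eigenvalue.
\item[Third,] the Wald statistic divided by $p$ converges to an explicit function of $\lim p^5/n^2$. This function tends to infinity at the threshold and is negative just beyond it. With the projection estimator the limit is one.
\end{description}

The exponent arises as follows. Up to a negligible error, the estimator is an alternating sum of Gram matrices, a sample analogue of the iterated jackknife expansion of a variance \citep{Efron1981,Houdre1997}. Relative to the true covariance, the first matrix carries a positive error of norm about $p^3/n$, and the second a negative error of norm about $p^5/n^2$. We show that the two errors act in asymptotically orthogonal directions. Hence the much larger positive error cannot offset the negative one.

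Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:decomp} decomposes the estimator, and Section~\ref{sec:spec} analyzes its two leading parts. Sections~\ref{sec:disc} and~\ref{sec:conc} contain the discussion and conclusion. The appendices treat Legendre polynomials, the value of $c_*$, and an example with both directions.

\section{Directional L-comoments and covariance estimators}\label{sec:def}

\subsection{Definitions}
Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z=(X,Y)$, where $F_Y$ is continuous. Put $V=F_Y(Y)$ and $V_i=F_Y(Y_i)$. Let $P_k$ be the shifted Legendre polynomial of degree $k$ on $[0,1]$, with $P_k(1)=1$. The $m$th L-comoment of $X$ with respect to $Y$ is
\[
\lambda_m=\lambda_m^{[XY]}=\E\{XP_{m-1}(V)\},\qquad m\ge1,
\]
so that $\lambda_1=\E(X)$. For an index set $I$ of size $m$, let $X_{[1:m]},\ldots,X_{[m:m]}$ be its $X$ values arranged by increasing $Y$. The sample L-comoment \citep{SerflingXiao2007} is
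\[
\widehat\lambda_m=\binom nm^{-1}\sum_{|I|=m}H_m(Z_I),\qquad
H_m(Z_I)=\frac1m\sum_{j=0}^{m-1}(-1)^j\binom{m-1}jX_{[m-j:m]}.
\]
Write $\Lambda=(\lambda_1,\ldots,\lambda_p)^\T$, define $\widehat\Lambda$ likewise, and let $C_{n,p}=\Cov(\widehat\Lambda)$.

\subsection{Estimation of the sampling covariance}
For $2p\le n$, the unbiased estimator $\widehat C_{n,p}$ has $(m,s)$ entry
\begin{equation}\label{eq:Chat}
\widehat\lambda_m\widehat\lambda_s-\frac1{\binom nm\binom{n-m}s}
\sum_{\substack{|I|=m,\ |I'|=s\\ I\cap I'=\varnothing}}H_m(Z_I)H_s(Z_{I'}).
\end{equation}
The projection estimator is $\widehat\Omega_{n,p}/n$, where $\widehat\Omega_{n,p}$ has $(m,s)$ entry
\begin{equation}\label{eq:Omega}
\frac{(n-m)(n-s)}n\sum_{i=1}^n\bigl(\widehat\lambda_m-\widehat\lambda_m^{(-i)}\bigr)\bigl(\widehat\lambda_s-\widehat\lambda_s^{(-i)}\bigr)
\end{equation}
and $(-i)$ indicates deletion of the $i$th pair. These are the estimators of \citet[Theorems~4.4 and~4.8, Proposition~5.2]{Seenoi2026}, written for arbitrary orders.

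\subsection{Regularity condition}
Put
\[
g(v)=\E(X\mid V=v),\quad \varepsilon=X-g(V),\quad \sigma^2(v)=\E(\varepsilon^2\mid V=v),\quad w(v)=v(1-v).
\]
\begin{enumerate}[label=(A)]
\item The function $g$ is locally absolutely continuous on $(0,1)$, and the functions $w|g'|$, $1/\sigma^2$, and $\E(\varepsilon^4\mid V=\cdot\,)$ are bounded.
\end{enumerate}
Condition (A) implies that $\sigma^2$ is bounded and $\E(X^2)<\infty$. It holds if $X$ is nondegenerate, has a finite fourth moment, and is independent of $Y$. By Mills' inequality it also holds for every nonsingular bivariate normal law. The conditional variance need not be constant or continuous.

\section{The threshold for positive definiteness}\label{sec:main}
All our limits are determined by one integral operator. Let $\nu(dv)=dv/\{\pi\sqrt{w(v)}\}$ be the arcsine law, and let $\cK$ be the operator on $L^2(\nu)$ with the symmetric kernel
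\begin{equation}\label{eq:k}
k(v,v')=\frac{v(1-v')}{v'(1-v)},\qquad 0<v\le v'<1.
\end{equation}
In logit coordinates this is the strictly positive-definite kernel $e^{-|x-x'|}$. Thus $\cK$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$, whose sum is one. Define
\[
t_*=10/\mu_1,\qquad c_*=t_*^{1/5}.
\]
Appendix~\ref{app:const} shows that $2.10<c_*<2.12$.

\begin{theorem}[Eigenvalues of the unbiased estimator]\label{thm:eig}
Assume (A) and $p^5/n^2\to t\in(0,\infty)$. Let $\eta_1\le\cdots\le\eta_p$ be the eigenvalues of $C_{n,p}^{-1/2}\widehat C_{n,p}C_{n,p}^{-1/2}$, and fix $j\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $t\mu_j<10$, then $\Pr(\eta_j>0)\to1$.
\item If $t\mu_j\ge10$, or if $g$ is constant, then $\eta_j\pto1-t\mu_j/10$.
\item There is $c>0$ such that $\Pr(\eta_p\ge cn^{1/5})\to1$.
\end{enumerate}
\end{theorem}

The $j$th negative eigenvalue therefore appears when $p^5/n^2$ crosses $10/\mu_j$. By part (c), the estimator is inconsistent in relative operator norm on both sides of the threshold.

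\begin{corollary}[Sharp threshold]\label{cor:thr}
Let $p_n^*$ be the largest $p\le n/2$ for which $\widehat C_{n,p}$ is PD, with $p_n^*=0$ if there is none. Under (A),
\[
p_n^*/n^{2/5}\pto c_* .
\]
\end{corollary}
\begin{proof}
The matrices $\widehat C_{n,p}$ are nested principal submatrices, so $\widehat C_{n,p}$ is PD exactly when $p\le p_n^*$. Apply Theorem~\ref{thm:eig} with $j=1$ and $p=\lfloor cn^{2/5}\rfloor$, for $c<c_*$ and for $c>c_*$.
\end{proof}

The next corollary shows that the negative eigenvalues are forced by unbiasedness.

\begin{corollary}[Other unbiased estimators]\label{cor:other}
In the setting of Theorem~\ref{thm:eig}, let $t>t_*$. Let $\widetilde C$ be a statistic with values in the symmetric matrices that is unbiased for $\Cov(\widehat\Lambda)$ under every law having a bounded density with respect to the law of $Z$. Then the least eigenvalue $\widetilde\eta_1$ of $C_{n,p}^{-1/2}\widetilde CC_{n,p}^{-1/2}$ satisfies
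\[
\liminf_{n\to\infty}\E\max(-\widetilde\eta_1,0)\ge t/t_*-1 .
\]
\end{corollary}
\begin{proof}
We use the uniqueness argument of \citet{Halmos1946}. Average $\widetilde C$ over all permutations of the sample and subtract $\widehat C_{n,p}$. The difference $\Delta$ is permutation invariant, and $\E\{\Delta\prod_if(Z_i)\}=0$ for every bounded $f\ge0$. Take $f=\sum_{i=1}^na_i\ind_{B_i}$ and extract the coefficient of $a_1\cdots a_n$. This shows that $\Delta$ integrates to zero over every product set, so $\Delta=0$ almost surely. The negative part of the least eigenvalue is convex, whence $\E\max(-\widetilde\eta_1,0)\ge\E\max(-\eta_1,0)$. Now use Theorem~\ref{thm:eig}(b) and Fatou's lemma.
\end{proof}

We next consider inverse-covariance weighting. Define the Wald statistics
\[
Q_n=(\widehat\Lambda-\Lambda)^\T\widehat C_{n,p}^{-1}(\widehat\Lambda-\Lambda),\qquad
Q_n^{\mathrm{proj}}=n(\widehat\Lambda-\Lambda)^\T\widehat\Omega_{n,p}^{-1}(\widehat\Lambda-\Lambda).
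\]
Let $\chi_j$ be orthonormal eigenfunctions of $\cK$ for the $\mu_j$, and put $\omega_j=(\int\chi_j\,d\nu)^2$. Since $k>0$, we may take $\chi_1>0$, so that $\omega_1>0$.

\begin{theorem}[Limit of the Wald statistic]\label{thm:wald}
Assume (A) and $p^5/n^2\to t\in(0,\infty)$. Then $Q_n^{\mathrm{proj}}/p\pto1$. If $t\mu_j\ne10$ for all $j$, then
\begin{equation}\label{eq:Theta}
\frac{Q_n}p\pto\Theta(t)=1+\frac59\sum_{j\ge1}\frac{\omega_j\,t\mu_j}{10-t\mu_j}.
\end{equation}
In each case the required inverse exists with probability tending to one.
\end{theorem}

For $0<t<t_*$ we have $\Theta(t)>1$. A test that compares $Q_n$ with a fixed-level $\chi^2_p$ critical value then rejects a true hypothesis with probability tending to one, although $\widehat C_{n,p}$ is PD with probability tending to one. Moreover, $\Theta(t)\to+\infty$ as $t\uparrow t_*$, and $\Theta(t)\to-\infty$ as $t\downarrow t_*$.

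\begin{remark}[The mean and the reverse direction]\label{rem:both}
The results and proofs are unchanged if $\lambda_1$ is omitted from $\Lambda$. If the reverse L-comoments $\lambda_m^{[YX]}$ are appended, the estimator contains $\widehat C_{n,p}$ as a principal submatrix, so it is also indefinite beyond the threshold with probability tending to one. The conclusion below the threshold does not extend in general. For independent uniform variables, the joint estimator already fails to be PSD at $p=2$ with probability bounded away from zero (Appendix~\ref{app:both}).
\end{remark}

\section{Covariance decomposition}\label{sec:decomp}
In this section and the next, (A) holds and $p^5/n^2\to t\in(0,\infty)$. We put
\[
\delta=p^2/n\asymp n^{-1/5}.
\]
We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\preceq$ for the Loewner order. For matrices, $o_P$ and $O_P$ refer to the operator norm. The notation $\lesssim$ hides a constant, and $\ell$ denotes a factor bounded by a fixed power of $\log n$; both may change from line to line. Finally, $(n)_c=n(n-1)\cdots(n-c+1)$.

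\subsection{Normalization}
Let $\phi_k=\sqrt{2k+1}\,P_k$ and $\phi=(\phi_0,\ldots,\phi_{p-1})^\T$, and define
\[
T(f)=\int_0^1f\phi\phi^\T dv,\qquad J=T(\sigma^2)^{-1/2}\phi,\qquad b_r=p^{-r-1/2}w^{r/2}J^{(r)}.
\]
The eigenvalues of $T(\sigma^2)$ are bounded away from zero and infinity, and $\int\sigma^2JJ^\T dv=I_p$. Let $L$ be the invertible matrix with $J=L(P_0,\ldots,P_{p-1})^\T$. We work with
\[
M=nL\widehat C_{n,p}L^\T,\qquad u=\sqrt{n/p}\;L(\widehat\Lambda-\Lambda),
\]
so that $Q_n/p=u^\T M^{-1}u$. The following lemma is proved in Appendix~\ref{app:poly}.

\begin{lemma}[Polynomial estimates]\label{lem:poly}
Uniformly in $r\ge0$, we have $\|\int b_rb_r^\T dv\|\lesssim1/p$ and $|b_r|^2\lesssim p$. For $r,s\in\{0,1,2\}$, we also have $|b_r|^2\lesssim w^{-1/2}$ and
\begin{equation}\label{eq:kappa}
\sigma^2b_r^\T b_s\to\frac{\kappa_{rs}}{\pi\sqrt w}\quad\text{in }L^1(0,1),\qquad
\kappa_{rs}=\frac{\cos\{(r-s)\pi/2\}}{r+s+1}.
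\end{equation}
\end{lemma}

For $r\le2$, put $S_r=(p/n)\sum_j\varepsilon_j^2b_r(V_j)b_r(V_j)^\T$. The lemma gives
\[
\E\|S_r-\E S_r\|_F^2\lesssim\delta\int_0^1\min(p^2,1/w)\,dv\lesssim\delta\log p\to0 .
\]
The same calculation applies with $\varepsilon_j^2$ replaced by one. Hence
\begin{equation}\label{eq:lln}
S_0=I_p+o_P(1),\qquad S_r=O_P(1),\qquad \frac1n\sum_jb_r(V_j)b_r(V_j)^\T=O_P(1/p).
\end{equation}

\subsection{An exact expansion}
Let $e_i(v)=\ind(V_i\le v)-v$. For an index set $K$ of size $c\in\{1,\ldots,p\}$, put $f_K=f_K^\varepsilon+f_K^g$, where
\begin{align*}
f_K^\varepsilon&=\frac{\sqrt n}{(n)_c}\sum_{j\in K}\varepsilon_jJ^{(c-1)}(V_j)\prod_{i\in K\setminus\{j\}}e_i(V_j),\\
f_K^g&=-\frac{\sqrt n}{(n)_c}\int_0^1J^{(c-1)}(v)\prod_{i\in K}e_i(v)\,g'(v)\,dv .
\end{align*}
Both parts have mean zero in each argument, so terms with different $K$ are orthogonal \citep{Hoeffding1948}. The two parts are also orthogonal to each other. Below, $c=|K|$ and $c'=|K'|$.

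\begin{proposition}[Exact expansion]\label{prop:exact}
Almost surely,
\begin{equation}\label{eq:exact}
\sqrt p\,u=\sum_Kf_K,\qquad
M=\sum_{K,K'}\Bigl\{1-\frac{(n)_c(n)_{c'}}{(n)_{c+c'}}\ind(K\cap K'=\varnothing)\Bigr\}f_Kf_{K'}^\T .
\end{equation}
\end{proposition}
\begin{proof}
Entry \eqref{eq:Chat} is minus the covariance of the two kernels over a uniformly chosen disjoint pair $(I,I')$, with the data held fixed. By the probability-weighted-moment form of sample L-comoments \citep{SerflingXiao2007}, each $H_m$ is a linear combination of subset averages of the kernels $h_q=X_{[q:q]}/q$, $q\le m$. The coefficient of $h_q$ is that of $v^{q-1}$ in $P_{m-1}$. Uniform subsets of $I$ and $I'$ again form a uniform disjoint pair. By linearity, it therefore suffices to treat the kernels $h_m$, with $v^{m-1}$ in place of a coordinate of $J$. Now
\[
m\{h_m(Z_I)-\E h_m\}=\sum_{j\in I}\varepsilon_j\prod_{i\in I\setminus\{j\}}\{V_j+e_i(V_j)\}
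-\int_0^1\Bigl[\prod_{i\in I}\{v+e_i(v)\}-v^m\Bigr]g'(v)\,dv .
\]
Expanding the products gives $\sqrt n\{h_m(Z_I)-\E h_m\}=\sum_{\varnothing\ne K\subseteq I}f_K\,(n)_c/(m)_c$. For $|I|=m$ and $|I'|=s$,
\[
\Pr(K\subseteq I)=\frac{(m)_c}{(n)_c},\qquad
\Pr(K\subseteq I,\,K'\subseteq I')=\frac{(m)_c(s)_{c'}}{(n)_{c+c'}}\ind(K\cap K'=\varnothing).
\]
Averaging over $I$ and over $(I,I')$ proves the two identities.
\end{proof}

We next bound the components. Since $p^2=o(n)$, we have $(n)_c\sim n^c$ uniformly in $c\le2p$. Because $\E e_i(v)^2=w(v)$, Lemma~\ref{lem:poly} gives the first of the following two bounds, both uniform in $c$:
\begin{equation}\label{eq:sizes}
\Bigl\|\sum_{|K|=c}\E f_K^\varepsilon f_K^{\varepsilon\T}\Bigr\|\lesssim\delta^{c-1},\qquad
\sum_{|K|=c}\E|f_K^g|^2\lesssim\delta^{c-1}\log p .
\end{equation}
For the second, put $h=w^{-(c-1)/2}g'\prod_{i\in K}e_i$, so that $\E h^2=wg'^2\lesssim1/w$. The sum is $\lesssim p\delta^{c-1}\E|\int b_{c-1}h\,dv|^2$. On $\{w\ge p^{-2}\}$ we use $|\int b_{c-1}h|^2\lesssim p^{-1}\int h^2$, whose mean is $\lesssim p^{-1}\log p$. On $\{w<p^{-2}\}$, Minkowski's inequality bounds the second moment by a multiple of $p(\int_{w<p^{-2}}w^{-1/2})^2\lesssim p^{-1}$. This proves \eqref{eq:sizes}.

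It follows that
\begin{equation}\label{eq:true}
\sum_{|K|=c}\E|f_K|^2\lesssim p\delta^{c-1},\qquad nLC_{n,p}L^\T=I_p+\Gamma+o(1),
\end{equation}
where $\Gamma=\sum_i\E f_{\{i\}}^gf_{\{i\}}^{g\T}$ is PSD and has trace $O(\log p)$. In particular, $C_{n,p}$ is invertible for large $n$.

\subsection{Reduction to two Gram matrices}
Let $\E_V$ denote expectation given $V_1,\ldots,V_n$. For vectors $\alpha_j$ and $d_j$ that depend only on $V_1,\ldots,V_n$, write
\[
[\alpha,d]=n^{-1/2}\sum_j\varepsilon_j\alpha_jd_j^\T .
\]
A function such as $b_r$ inside these brackets stands for the sequence $b_r(V_j)$. Let $[\beta,b]$ be a second matrix of this form, put $\Xi=n^{-1}\sum_jb_jb_j^\T$, and let the matrix $D$ depend only on $V_1,\ldots,V_n$. The $\varepsilon_j$ are conditionally independent and centered, with bounded fourth moments. Therefore
\begin{gather}
\E_V\|[\alpha,d]\|_F^2\lesssim\frac1n\sum_j|\alpha_j|^2|d_j|^2,\label{eq:N1}\\
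\E_V\|D[\beta,b]^\T\|_F^2\lesssim\max_j|\beta_j|^2\,\|\Xi\|\,\|D\|_F^2,\label{eq:N2}\\
\E_V\Bigl\|[\alpha,d][\beta,b]^\T-\frac1n\sum_j\sigma^2(V_j)(d_j^\T b_j)\alpha_j\beta_j^\T\Bigr\|_F^2
\lesssim\max_{i,j}|\alpha_i|^2|\beta_j|^2\,\frac{\|\Xi\|}n\sum_j|d_j|^2.\label{eq:N3}
\end{gather}
For \eqref{eq:N3}, apply to each entry the fact that $\sum_{i,j}a_{ij}\varepsilon_i\varepsilon_j$ has conditional variance $\lesssim\sum_{i,j}a_{ij}^2$.

We now fix the particular sequences that we need. Put $z_i(v)=e_i(v)/\sqrt{w(v)}$, $z_{ij}=z_i(V_j)$ for $i\ne j$, $z_{jj}=0$, and $\zeta_j=\sum_iz_{ij}$. Define
\[
\alpha_j=n^{-1/2}(z_{ij})_{i\le n},\qquad \beta_j=n^{-1}(z_{ij}z_{i'j})_{i<i'},\qquad
d_j=b_1(V_j)+\frac{p\zeta_j}{n-2}b_2(V_j),
\]
and
\[
B=\rho_n[\alpha,d],\qquad G=\tau_n[\beta,b_2],\qquad
\rho_n=\frac{(np)^{3/2}}{(n)_2}\sim\sqrt{p\delta},\qquad \tau_n=\frac{n^2p^{5/2}}{(n)_3}\to\sqrt t .
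\]
Given $V_j$, both $|\alpha_j|^2$ and $|\beta_j|^2$ have mean at most one. In particular, $\|G\|_F=O_P(1)$ by \eqref{eq:N1}.

Let $\cE$ be the event that $nw(V_j)\ge1/\log n$ and $|\zeta_j|\le\sqrt n\log^2n$ for all $j$. The first requirement fails with probability $O(1/\log n)$. Given a value $V_j$ satisfying it, the $z_{ij}$, $i\ne j$, are independent, standardized, and bounded by $\sqrt{n\log n}$. Bernstein's inequality and a union bound then give $\Pr(\cE)\to1$. Since $z_i^2=1+(1-2v)z_i/\sqrt w$, on $\cE$ we have, for all $j$,
\begin{equation}\label{eq:event}
\sum_iz_{ij}^2\le\ell n,\qquad|\alpha_j|+|\beta_j|\le\ell,\qquad
\frac{p|\zeta_j|}{n-2}\le\ell\sqrt\delta,\qquad|d_j|^2\lesssim w(V_j)^{-1/2}.
\end{equation}
The event $\cE$ depends only on $V_1,\ldots,V_n$, and we work on it whenever convenient.

Finally, let $A_{sc}$ be the matrix whose rows are $\sum_{K\supseteq S,\,|K|=c}f_K^\T$, indexed by the sets $S$ of size $s$, and put $A_s=\sum_cA_{sc}$. Split $A_{11}=A^\varepsilon+A^g$ according to the two parts of $f_K$. Then $A^{\varepsilon\T}A^\varepsilon=S_0$ and $\|A^g\|_F^2=O_P(\log p)$.

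\begin{proposition}[Two-term reduction]\label{prop:red}
With $W=A_1^\T A_1$,
\begin{equation}\label{eq:red}
M=W-G^\T G+o_P(1),\qquad A_1=A^\varepsilon+A^g+B+o_P(1),\qquad u^\T=[1,b_0]+o_P(1).
\end{equation}
\end{proposition}
\begin{proof}
The assertion about $u$ follows from \eqref{eq:exact} and \eqref{eq:sizes}.

\emph{Step 1 (alternating expansion).} Put $\gamma_{cc'}=(n)_c(n)_{c'}/(n)_{c+c'}-1$, so that $0\le\gamma_{cc'}\lesssim cc'/n$. As in \citet[Proposition~5.1]{Seenoi2026}, we use $\ind(K\cap K'=\varnothing)=\sum_{S\subseteq K\cap K'}(-1)^{|S|}$. Then \eqref{eq:exact} becomes
\[
M=\sum_{s\ge1}(-1)^{s+1}A_s^\T A_s-\sum_{c,c'}\gamma_{cc'}\sum_{s\ge0}(-1)^sA_{sc}^\T A_{sc'} .
\]
Orthogonality and \eqref{eq:true} give $\sum_s\E\|A_{sc}\|_F^2\lesssim2^cp\delta^{c-1}$. By the Cauchy--Schwarz inequality, the second sum has expected norm $O(p/n)$. The components with $c\ge4$ contribute $O(p\delta^3)=o(1)$ to $\sum_s\E\|A_s\|_F^2$, and the components $f_K^g$ with $c\ge2$ contribute $O(\delta\log p)=o(1)$. Apart from $A_{11}$, it remains to consider, for $c=2,3$,
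\[
f_K^\varepsilon=\frac{\sqrt n\,p^{c-1/2}}{(n)_c}\sum_{j\in K}\varepsilon_jb_{c-1}(V_j)\prod_{i\in K\setminus\{j\}}z_{ij}.
\]
In row $S$ we separate the terms with $j\in S$ from those with $j\notin S$.

\emph{Step 2 (terms with $j\in S$).} Call the resulting matrix $A_{sc}^{\mathrm{in}}$. Summing over $K\supseteq S$ produces the elementary symmetric sum of degree $c-s\le2$ in the $z_{ij}$, $i\notin S$. On $\cE$ its absolute value is at most $\ell n^{(c-s)/2}$. Also $\sum_{S\ni j}\prod_{i\in S\setminus\{j\}}z_{ij}^2\le\ell n^{s-1}$. Hence, for every $a\in\mathbb R^p$,
\[
|A_{sc}^{\mathrm{in}}a|^2\le\ell\,n^{-c}p^{2c-1}\sum_j\varepsilon_j^2\{a^\T b_{c-1}(V_j)\}^2=\ell\,\delta^{c-1}a^\T S_{c-1}a .
\]
Thus $A_{sc}^{\mathrm{in}}=o_P(1)$ by \eqref{eq:lln}.

\emph{Step 3 (terms with $j\notin S$).} These occur only for $(s,c)=(2,3),(1,2),(1,3)$. The first gives $G$, and the second gives $\rho_n[\alpha,b_1]$. The third has $i$th row
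\[
\frac{\sqrt n\,p^{5/2}}{(n)_3}\sum_j\varepsilon_jz_{ij}(\zeta_j-z_{ij})b_2(V_j)^\T .
\]
The part containing $\zeta_j$ combines with $\rho_n[\alpha,b_1]$ to give $B$. Since $\E z_i(v)^4\le1/w(v)$, the other part has expected squared Frobenius norm on $\cE$ at most a multiple of
\[
\frac{p^5}{n^3}\int_{w\ge1/(n\log n)}\frac{|b_2|^2}w\,dv\lesssim\frac{p^6\log n}{n^3}\to0 .
\]
This proves the formula for $A_1$, together with $A_2=G+o_P(1)$, $A_3=o_P(1)$, and $\sum_{s\ge4}\|A_s\|^2=o_P(1)$. The formula for $M$ follows because $G=O_P(1)$.
\end{proof}

\section{Spectral analysis of the covariance estimators}\label{sec:spec}

\subsection{The positive part}
The matrix $B$ is large, since $\rho_n\asymp n^{1/10}$. We show that it neither lowers the least eigenvalue of $W$ asymptotically below one nor affects the directions that carry $G$ and $u$.

\begin{proposition}[Positive part]\label{prop:pos}
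We have
\begin{equation}\label{eq:pos}
W\succeq\{1-o_P(1)\}I_p,\qquad GW^{-1/2}=G+o_P(1),\qquad W^{-1/2}u=u+o_P(1).
\end{equation}
Moreover, there is a matrix $\widetilde G=G+o_P(1)$ such that
\begin{equation}\label{eq:tilde}
\widetilde G(W-I_p)\widetilde G^\T=o_P(1),\qquad\widetilde G\Gamma\widetilde G^\T=o_P(1).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1 (lower bound).} Divide $(0,1)$ into $N=\lceil\sqrt n\rceil$ equal intervals, and group the indices $i$ by the interval containing $V_i$. Let $\Pi_1$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each group, and write $\Pi_1^\perp=I_n-\Pi_1$.

The vector $\alpha_j$ is constant on every group except the one containing $j$. On that group its $j$th entry is zero and the others are at most $\{nw(V_j)\}^{-1/2}$ in absolute value. Hence $\E(|\Pi_1^\perp\alpha_j|^2\mid V_j)\le\min[1,\{Nw(V_j)\}^{-1}]$. By \eqref{eq:N1} and \eqref{eq:event},
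\[
\E\bigl(\ind_{\cE}\|\Pi_1^\perp B\|_F^2\bigr)\lesssim p\delta\int_0^1w^{-1/2}\min\{1,(Nw)^{-1}\}\,dv\lesssim p\delta N^{-1/2}=O(n^{-1/20}).
\]
Let $\Pi_2$ project onto the leading $\lceil\log^2n\rceil$ left singular vectors of $\Pi_1^\perp A^g$, omitting those with singular value zero. Then $\Pi=\Pi_1+\Pi_2$ is an orthogonal projection, and $\|\Pi^\perp A^g\|^2\le\|A^g\|_F^2/\log^2n=o_P(1)$.

Both projections depend only on $V_1,\ldots,V_n$, so
\[
\E_V\|\Pi A^\varepsilon\|_F^2=\frac pn\sum_j\Pi_{jj}\,\sigma^2(V_j)|b_0(V_j)|^2 .
\]
The entry $(\Pi_1)_{jj}$ is the reciprocal of a group size and has mean at most $N/n$ given $V_j$. Thus $\Pi_1$ contributes $O_P(pN/n)=o_P(1)$. Since $|b_0|^2\lesssim p$, the contribution of $\Pi_2$ is $O(\delta\log^2n)=o(1)$. Altogether $\Pi^\perp A_1=A^\varepsilon+o_P(1)$, and therefore
\[
W\succeq A_1^\T\Pi^\perp A_1=S_0+o_P(1)=I_p+o_P(1).
\]

\emph{Step 2 (exact orthogonalization).} Let $R$ be either $[\beta,b_2]$ or $[1,b_0]$, with $r=2$ or $r=0$, respectively. By \eqref{eq:kappa}, there are deterministic sets $\mathcal G_n$ with $\nu(\mathcal G_n)\to1$ on which $\pi\sqrt w\,\sigma^2b_s^\T b_{s'}\to\kappa_{ss'}$ uniformly for $s,s'\le2$. On $\cE$, define
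\[
\widetilde b_j=b_r(V_j)-\theta_jd_j,\qquad\theta_j=\frac{d_j^\T b_r(V_j)}{|d_j|^2},\qquad\text{if }V_j\in\mathcal G_n,
\]
and put $\widetilde b_j=0$ otherwise. Then $d_j^\T\widetilde b_j=0$ for every $j$. Since $\kappa_{1r}=0$ and $\kappa_{11}=1/3$, the third bound in \eqref{eq:event} gives $\theta_j\to0$ uniformly.

Let $\widetilde R$ be $R$ with $\widetilde b_j$ in place of $b_r(V_j)$. By \eqref{eq:N1},
\[
\E\bigl(\ind_{\cE}\|R-\widetilde R\|_F^2\bigr)\lesssim o(1)+\nu(\mathcal G_n^c)\to0 .
\]
Each $\widetilde b_j$ is a combination of $b_0(V_j),b_1(V_j),b_2(V_j)$ with bounded coefficients, so \eqref{eq:lln} gives $n^{-1}\sum_j\widetilde b_j\widetilde b_j^\T=O_P(1/p)$. The centering term in \eqref{eq:N3} vanishes for $B\widetilde R^\T$, and hence
\[
\E_V\|B\widetilde R^\T\|_F^2=O_P(\ell\rho_n^2/p)=O_P(\ell\delta)=o_P(1).
\]
By \eqref{eq:N2}, $A^g\widetilde R^\T$ and $\Gamma^{1/2}\widetilde R^\T$ are also $o_P(1)$. Thus $A_1\widetilde R^\T=A^\varepsilon\widetilde R^\T+o_P(1)$, which gives $\widetilde R(W-I_p)\widetilde R^\T=o_P(1)$. For $r=2$, this proves \eqref{eq:tilde} with $\widetilde G=\tau_n\widetilde R$.

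\emph{Step 3 (inverse square root).} If $0\le\epsilon\le1/2$ and $x\ge1-\epsilon$, then $(x^{-1/2}-1)^2\le x-1+3\epsilon$. Apply this to the eigenvalues of $W$, with $\epsilon=o_P(1)$ from Step~1. We obtain
\[
\|\widetilde R(W^{-1/2}-I_p)\|^2\le\|\widetilde R(W-I_p)\widetilde R^\T\|+3\epsilon\|\widetilde R\|^2=o_P(1).
\]
Since $W^{-1/2}=O_P(1)$, the same conclusion holds for $R$. The two choices of $R$ complete the proof of \eqref{eq:pos}.
\end{proof}

\subsection{The negative part}
\begin{proposition}[Negative part]\label{prop:neg}
For fixed $j$, the $j$th largest eigenvalue of $G^\T G$ converges in probability to $t\mu_j/10$. Also $|u|^2\pto1$. If $t\mu_j\ne10$ for all $j$, then $u^\T(I_p-G^\T G)^{-1}u\pto\Theta(t)$.
\end{proposition}
\begin{proof}
Put $\beta(v)=n^{-1}(z_i(v)z_{i'}(v))_{i<i'}$. Since $\E z_i(v)z_i(v')=k(v,v')^{1/2}$, the law of large numbers gives $\beta(v)^\T\beta(v')\pto k(v,v')/2$.

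Partition $[\epsilon,1-\epsilon]$ into finitely many intervals $\mathcal I_a$ with $\nu_a=\nu(\mathcal I_a)>0$, and choose $v_a\in\mathcal I_a$. Define
\[
\xi_a=n^{-1/2}\sum_j\varepsilon_j\ind(V_j\in\mathcal I_a)b_2(V_j),\qquad G_0=\sqrt t\sum_a\beta(v_a)\xi_a^\T .
\]
Given $V_j$, the mean of $|\beta_j-\beta(v_a)|^2$ is at most $1-k(V_j,v_a)+\{nw(v_a)\}^{-1}$. Hence \eqref{eq:N1} and Lemma~\ref{lem:poly} give
\begin{equation}\label{eq:approx}
\limsup_n\E\|G-G_0\|_F^2\lesssim1-\sum_a\nu_a+\sum_a\int_{\mathcal I_a}\{1-k(v,v_a)\}\,d\nu(v).
\end{equation}
Let $\cK_0$ be the operator whose kernel equals $k(v_a,v_{a'})$ on $\mathcal I_a\times\mathcal I_{a'}$ and zero elsewhere. By taking $\epsilon$ small and then the partition fine, we can make both \eqref{eq:approx} and $\|\cK-\cK_0\|$ arbitrarily small.

For a fixed partition, \eqref{eq:N3} and \eqref{eq:lln} show that the inner products of the vectors $\xi_a$ and $[1,b_0]^\T$ differ from their conditional means by $o_P(1)$. These means converge by \eqref{eq:kappa} and the law of large numbers. Since $\kappa_{00}=1$, $\kappa_{02}=-1/3$, and $\kappa_{22}=1/5$, we get
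\[
|u|^2\pto1,\qquad\xi_a^\T u\pto-\nu_a/3,\qquad\xi_a^\T\xi_{a'}\pto\ind(a=a')\nu_a/5 .
\]
The vectors $\sqrt{5/\nu_a}\,\xi_a$ are thus asymptotically orthonormal, and $G_0$ vanishes on their orthogonal complement. In this system, $G_0^\T G_0$ has limiting entries $(t/10)k(v_a,v_{a'})\sqrt{\nu_a\nu_{a'}}$, and $u$ has limiting coordinates $-\sqrt{5\nu_a}/3$. These are the entries of $t\cK_0/10$ and the coordinates of the constant function $-\sqrt5/3$ in the orthonormal system $\ind_{\mathcal I_a}/\sqrt{\nu_a}$ of $L^2(\nu)$.

Consequently the ordered eigenvalues of $G_0^\T G_0$ converge to those of $t\cK_0/10$. If none of the latter equals one, then
\[
u^\T(I_p-G_0^\T G_0)^{-1}u\pto1+\tfrac59\bigl\langle1,\{(\mathrm{Id}-t\cK_0/10)^{-1}-\mathrm{Id}\}1\bigr\rangle_{L^2(\nu)}.
\]
Ordered eigenvalues are Lipschitz in the operator norm, and so is the inverse while the spectrum stays a fixed distance from zero. We may therefore pass from $(G_0,\cK_0)$ to $(G,\cK)$. Expanding the last expression in the $\chi_j$ gives $\Theta(t)$.
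\end{proof}

\subsection{Proofs of the main theorems}
Propositions~\ref{prop:red} and~\ref{prop:pos} give
\begin{equation}\label{eq:final}
M\succeq I_p-G^\T G-o_P(1)I_p,\qquad W^{-1/2}MW^{-1/2}=I_p-G^\T G+o_P(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
By \eqref{eq:true}, the $\eta_j$ are the min--max values of the quotient
\[
\frac{a^\T Ma}{a^\T\{I_p+\Gamma+o(1)\}a}.
\]
By \eqref{eq:final} and Proposition~\ref{prop:neg}, there is a subspace of codimension $j-1$ on which $a^\T Ma\ge\{1-t\mu_j/10-o_P(1)\}|a|^2$. This proves (a). It also proves the lower bound in (b), because $\Gamma$ is PSD and vanishes when $g$ is constant.

For the upper bound, consider the span of the leading $j$ right singular vectors of $\widetilde G$. Since $\mu_j>0$, its unit vectors have the form $a=\widetilde G^\T x$ with $|x|=O_P(1)$ uniformly. By \eqref{eq:tilde} and Proposition~\ref{prop:neg}, uniformly over these vectors,
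\[
a^\T Wa=1+o_P(1),\qquad a^\T\Gamma a=o_P(1),\qquad|Ga|^2\ge t\mu_j/10-o_P(1).
\]
Now \eqref{eq:red} gives $\eta_j\le1-t\mu_j/10+o_P(1)$, which proves (b).

For (c), let $\mathcal I=[1/3,2/3]$ and $a=[\ind_{\mathcal I},b_1]^\T$, and let $\alpha_*$ be the unit vector $n^{-1/2}(z_i(1/2))_{i\le n}$. The Glivenko--Cantelli theorem gives $\alpha_*^\T\alpha_j=k(V_j,1/2)^{1/2}+o_P(1)$ uniformly over $V_j\in\mathcal I$. By \eqref{eq:N3} and \eqref{eq:kappa},
\[
|a|^2\pto\frac{\nu(\mathcal I)}3,\qquad\frac{\alpha_*^\T Ba}{\rho_n}\pto\frac13\int_{\mathcal I}k(v,1/2)^{1/2}d\nu(v)>0 .
\]
The vectors $A^\varepsilon a$ and $Ga$ are $O_P(1)$, while $A^ga$ and $\Gamma^{1/2}a$ are $o_P(1)$ by \eqref{eq:N2}. With probability tending to one, the quotient at $a$ therefore exceeds a positive multiple of $\rho_n^2\asymp n^{1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
Suppose $t\mu_j\ne10$ for all $j$. Since $\mu_j\to0$, Proposition~\ref{prop:neg} shows that the spectrum of $I_p-G^\T G$ is bounded away from zero with probability tending to one. By \eqref{eq:pos} and \eqref{eq:final},
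\[
Q_n/p=(W^{-1/2}u)^\T(W^{-1/2}MW^{-1/2})^{-1}(W^{-1/2}u)=u^\T(I_p-G^\T G)^{-1}u+o_P(1),
\]
which proves \eqref{eq:Theta}.

For the projection estimator, let $A_*$ have rows $\sqrt n\{L(\widehat\Lambda-\widehat\Lambda^{(-i)})\}^\T$. The first identity in \eqref{eq:exact}, applied to the full and reduced samples, expresses the $i$th row as
\[
\sum_{K\ni i}f_K^\T-\sum_{K\not\ni i}\frac c{n-c}f_K^\T .
\]
Hence $\E\|A_*-A_1\|_F^2=O(p/n)$ by \eqref{eq:true}. The proof of Proposition~\ref{prop:pos} uses $A_1$ only through \eqref{eq:red}, so its conclusions also hold for $W_*=A_*^\T A_*$. By \eqref{eq:Omega}, $L\widehat\Omega_{n,p}L^\T=DW_*D^\T$, where
\[
D=T(\sigma^2)^{-1/2}\operatorname{diag}(1-m/n)_{m\le p}\,T(\sigma^2)^{1/2}=I_p+O(p/n).
\]
Thus $Q_n^{\mathrm{proj}}/p=|W_*^{-1/2}D^{-1}u|^2=|u|^2+o_P(1)\pto1$.
\end{proof}

\section{Discussion}\label{sec:disc}
For fixed $p$, the unbiased and projection estimators are equivalent to first order \citep[Corollary~4.9]{Seenoi2026}. Theorem~\ref{thm:wald} separates them as weight matrices when $p$ grows. The reason is that $\kappa_{01}=0$ but $\kappa_{02}\ne0$. The large positive error, which both estimators share, is asymptotically orthogonal to the standardized estimation error $u$. The negative error, which only the unbiased estimator has, is not. This favors the projection estimator for inverse-covariance weighting with many orders, although we have not proved a $\chi^2_p$ approximation for $Q_n^{\mathrm{proj}}$.

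The results are asymptotic, and several error terms in the proofs decrease slowly. We have not run numerical experiments, and $c_*n^{2/5}$ should not be read as a calibrated rule for short records. In particular, it does not predict the frequencies quoted in Section~\ref{sec:intro}, which concern both directions and marginal L-scales together. Condition (A) also excludes unbounded conditional variances and the univariate case $Y=X$. We leave open whether the estimator of \citet{Elamir2004} has the same threshold.

\section{Conclusion}\label{sec:conc}
Under condition (A), the unbiased covariance estimator of the L-comoments in one direction remains PD up to order $\{c_*+o_P(1)\}n^{2/5}$ and no further. A single integral operator on the arcsine law determines the threshold, the negative eigenvalues beyond it, and the limit of the Wald statistic. None of these limits depends on the distribution of the data.

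\appendix
\section*{Appendix}
\section{Preliminaries on Legendre polynomials}\label{app:poly}
We use the following classical facts. Put $N_{kr}=(k+r)!/(k-r)!\le\{k(k+1)\}^r$ for $r\le k$, and $N_{kr}=0$ for $r>k$. Orthogonality and the addition theorem for associated Legendre functions \citep[Sections~14.17 and~14.18]{Olver2010} give
\begin{equation}\label{eq:leg1}
\int_0^1w^r\phi_k^{(r)}\phi_{k'}^{(r)}dv=N_{kr}\ind(k=k'),\qquad w^r(\phi_k^{(r)})^2\le(2k+1)N_{kr}.
\end{equation}
The $r$th derivative of $P_k$ is $(k+r)!/k!$ times the Jacobi polynomial $P_{k-r}^{(r,r)}(2v-1)$. For fixed $r$, \citet[Theorems~7.32.2 and~8.21.8]{Szego1975} therefore gives the uniform bound $w^r(\phi_k^{(r)})^2\lesssim(k+1)^{2r}w^{-1/2}$ and, for fixed $\vartheta\in(0,\pi)$ with $\cos\vartheta=2v-1$,
\begin{equation}\label{eq:leg2}
w^{r/2}\phi_k^{(r)}=k^r\sqrt{2/\pi}\;w^{-1/4}\bigl[\cos\{(k+\tfrac12)\vartheta-\tfrac\pi4-\tfrac{r\pi}2\}+o(1)\bigr].
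\end{equation}

The case $r=s=0$ of \eqref{eq:kappa} is a form of the classical limit for Christoffel functions \citep{Mate1991}. We prove the version with derivatives by a Toeplitz approximation in the manner of \citet{Grenander1958}.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Put $a_r=p^{-r-1/2}w^{r/2}\phi^{(r)}$. The facts above give $\int a_ra_r^\T dv\preceq I_p/p$, $|a_r|^2\le p$, and, for $r\le2$, $|a_r|^2\lesssim w^{-1/2}$. These bounds pass to $b_r=T(\sigma^2)^{-1/2}a_r$. Multiply two expansions \eqref{eq:leg2} and sum over $k<p$. The oscillating part is negligible by summation by parts, so $a_r^\T a_s\to\kappa_{rs}/(\pi\sqrt w)$ pointwise. Dominated convergence gives convergence in $L^1$.

We claim that, for every bounded measurable $f$ and $r\le2$,
\begin{equation}\label{eq:toep}
\int_0^1\bigl|\{T(f)-f(v)I_p\}a_r(v)\bigr|^2dv\to0 .
\end{equation}
First let $f$ be a polynomial of degree $q$. Then $f\phi=T(f)\phi+\psi$, where $\psi$ has at most $2q$ nonzero entries. Each is a combination of $\phi_0,\phi_p,\ldots,\phi_{p+q-1}$ with bounded coefficients; $\phi_0$ occurs only if the mean is omitted from $\Lambda$. Differentiating $r$ times gives
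\[
\{T(f)-fI_p\}\phi^{(r)}=\sum_{s=1}^r\binom rsf^{(s)}\phi^{(r-s)}-\psi^{(r)}.
\]
By \eqref{eq:leg1}, the squared norm of the right side has integral $O(p^{2r})$ against $w^r$. Thus the integral in \eqref{eq:toep} is $O(1/p)$.

Next, for any bounded $h$, we have $\int h^2|a_r|^2dv\lesssim\int h^2d\nu$. By Bessel's inequality, also
\[
\int|T(h)a_r|^2dv\le\frac1p\|T(h)\|_F^2\le\int h^2|a_0|^2dv\lesssim\int h^2d\nu .
\]
Polynomials are dense in $L^2(\nu)$, so \eqref{eq:toep} follows for all bounded $f$. Finally,
\[
\sigma^2b_r^\T b_s-a_r^\T a_s=a_r^\T T(\sigma^2)^{-1}\{\sigma^2I_p-T(\sigma^2)\}a_s,
\]
and this tends to zero in $L^1$ by \eqref{eq:toep} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Bounds for the threshold constant}\label{app:const}
With $x=\frac12\log\{v/(1-v)\}$, we have $d\nu=\pi^{-1}\sech x\,dx$ and $k=e^{-2|x-x'|}$. This kernel is four times the Green function of $4-d^2/dx^2$ on $\mathbb R$. The variational principle therefore gives
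\[
t_*=\frac{10}{\mu_1}=\frac{5\pi}2\inf_{0\ne f\in H^1(\mathbb R)}\frac{\int(f'^2+4f^2)\,dx}{\int f^2\sech x\,dx}.
\]
The choice $f=\sech^{3/2}x$ shows that the infimum is at most $219\pi/128$. Conversely, expanding $\int(f'+\frac43f\tanh x)^2dx\ge0$ and integrating by parts gives
\[
\int(f'^2+4f^2)\,dx\ge\int\Bigl(\frac{20}9+\frac{28}9\sech^2x\Bigr)f^2dx\ge\frac{8\sqrt{35}}9\int f^2\sech x\,dx .
\]
Hence $41.3<t_*<42.3$, and so $2.10<c_*<2.12$.

\section{An example with both directions}\label{app:both}
Let $X$ and $Y$ be independent and uniform on $(0,1)$. The difference $\widehat\lambda_2^{[XY]}-\widehat\lambda_2^{[YX]}$ is a U-statistic with the bounded, nonzero kernel
\[
h(z,z')=\tfrac12\{(x-x')\operatorname{sgn}(y-y')-(y-y')\operatorname{sgn}(x-x')\}.
\]
We have $\E h(z,Z)=0$ for every $z$, so this U-statistic is $O_P(1/n)$. By the overlap representation of \citet[Proposition~5.1]{Seenoi2026}, its unbiased variance estimate $\widehat v_n$ satisfies
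\[
n^2\widehat v_n=\frac4{n^2}\sum_i\Bigl\{\sum_jh(Z_i,Z_j)\Bigr\}^2-2\E h^2+o_P(1).
\]
The first term equals $4\|n^{-1/2}\sum_jh(\cdot,Z_j)\|_{L^2}^2+o_P(1)$. Indeed, in the difference, the terms with three distinct indices form a completely degenerate sum of size $O_P(n^{-1/2})$, and the remaining terms tend to zero by the law of large numbers.

By the central limit theorem in $L^2$, $n^2\widehat v_n$ converges in distribution to $4\|\mathcal Z\|_{L^2}^2-2\E h^2$ for a centered Gaussian element $\mathcal Z$. A centered Gaussian law on $L^2$ gives positive mass to every ball about zero, so $\liminf_n\Pr(\widehat v_n<0)>0$. Since $\widehat v_n$ is the quadratic form of the joint covariance estimate at the contrast $(1,-1)$, the last assertion of Remark~\ref{rem:both} follows.

\end{document}
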